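# Multilevel Facility Location with a Bounded Number of Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metric $k$-level capacitated facility location problem with unit demands when only a few copies of each facility may be opened. Solutions are compared with the best one that opens each facility at most once. We give a deterministic polynomial algorithm that comes within $O(\log k)$ times this optimum with $O(\log^2k)$ copies, and within $O(\log^3k)$ times it with two copies. The first ratio is best possible: unless P = NP, a factor $\Omega(\log k)$ is lost with any number of copies that depends only on $k$.

## 1 Introduction

In a multilevel distribution system, goods reach a customer through one facility of each of $k$ types. Facilities have opening costs and capacities, and shipping costs are given by a metric. One wants to open facilities and route all demand as cheaply as possible.

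Without capacities the number of levels hardly matters, since Aardal, Chudak & Shmoys [ACS99] obtain a 3-approximation for every $k$. Bumb & Kern [BK01] showed that a constant guarantee survives the introduction of capacities, provided that arbitrarily many copies of a facility can be bought. Their factor 12 was lowered to 6 by Ageev, Ye & Zhang [AYZ04]. The hardness factor known for the uncapacitated problem is 1.61 [KS12].

On one level, unlimited copies are unnecessary. Constant factors were first obtained with boundedly enlarged capacities [STA97] and then with no enlargement [PTW01, ASS17]. On $k$ levels, Du, Wang & Xu [DWX10] obtain the ratio $k+2+\sqrt{k^2+2k+5}+\varepsilon$ with single copies. We know of no earlier guarantee sublinear in $k$, even when the algorithm is granted a bounded number of extra copies.

This paper shows that bounding the copies makes the ratio logarithmic in $k$. Let $h=\lceil\log_2(k+1)\rceil$, and let $C^*$ and $F^*$ be the shipping and opening costs of any solution with single copies. For $0<\varepsilon\le h^2$ we find a solution of cost
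$$O\big(hC^*+h^3F^*/\varepsilon\big)$$
in which a facility of capacity $u$ serves at most $\lceil(1+\varepsilon)u\rceil$ demand points (Theorem 1). The ratio does not depend on the number of demand points or facilities. Conversely, a ratio $o(\log k)$ is NP-hard to attain with any fixed number of copies (Theorem 2). The bounds match from $h^2+1$ copies on. For two copies a gap between $\log k$ and $\log^3k$ remains, and we give no new algorithm for single copies.

The difficulty is that a fractional solution can spread its flow thinly over many large facilities and pay little for each. Small facilities on other levels may prevent us from concentrating this flow. We therefore admit a route at a given price only if, on every dyadic interval of levels, a sufficiently large shipment can travel near it at that price.

Several ingredients are borrowed. Opening costs are converted into minimum loads as in [GMM00], and a recursion is written as a linear program as in [MRC90]. Copies are paid for by a charge per unit of flow as in [JV01, BK01]. The lower bound combines the usual list decoding of label cover (see [K01]) with recursive edge substitution, which is used for hardness amplification in [GTW13].

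## 2 The Metric Multilevel Capacitated Facility Location Problem

Let $V_0=D$ be a set of $n$ *demand points* and let $F=V_1\cup\dots\cup V_k$ be the *facilities*, partitioned into levels. Facility $i$ has an integer opening cost $f_i\ge0$ and an integer capacity $u_i\ge1$. The distances $c$ on $V=D\cup F$ are nonnegative integers, are symmetric and satisfy the triangle inequality. As in [BK01], nodes on consecutive levels are at positive distance.

A *solution* gives each $j\in D$ a path $(j,i_1,\dots,i_k)$ with $i_l\in V_l$. If $n_i$ paths contain $i$, then $\lceil n_i/u_i\rceil$ copies of $i$ are opened at cost $f_i$ each. The *shipping cost* is the total length of the paths. A solution is *proper* if $n_i\le u_i$ for all $i$. We assume that a proper solution exists.

*Remark 1.* To compare with solutions that may open $b_i\le n$ copies of $i$, replace $i$ by $b_i$ facilities at the same location.

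We treat demand points as facilities of cost 0 and capacity 1. We also append cost-free duplicates of level $k$, at the same locations and with the same capacities, until the levels are $0,\dots,2^h-1$. Note that $2^h\le2k$. Repeatedly halving the set of levels gives a binary tree of *intervals*, of depths $0,\dots,h$. Fix a rational $\varepsilon$ with $0<\varepsilon\le h^2$, and put
$$\delta=\frac1{100h},\qquad \eta=\frac{\varepsilon}{150h^2}.$$

An *offer* $O=(I,v,m,p)$ consists of an interval $I$, a *centre* $v\in V$, a *size* $m$ and a *price* $p$. Informally, it proposes to carry goods from $v$ through $I$ at cost $p$ per unit, provided that at least $m$ units travel together. The admissible sizes are the numbers $\eta s/2$, where $s$ is a power of two with $1/(32h)<s\le n$. The admissible prices are the powers of $1+\delta$ between 1 and
$$p_{\max}=128h\,\big(306h\,nk\,c_{\max}+192h\,f(F)/\eta\big),$$
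where $c_{\max}$ is the largest distance. There are polynomially many offers.

We define *plans* and *certified* offers recursively. Each plan for an offer on $I$ has a *path*, with one facility on each level of $I$. A *flow* assigns nonnegative masses to plans. Its *load* at $i$ is the mass of the plans whose path contains $i$.

Suppose first that $I=\{l\}$. Then $O$ is certified if $v\in V_l$ and
$$f_v\le mp,\qquad m\le\eta u_v. \tag{2.1}$$
Its only plan has the path $(v)$, and its *certificate* is mass $m$ on this plan.

Now let $I$ have halves $I_1,I_2$. A *split* of $O$ is a pair of certified offers $O_r=(I_r,v_r,m_r,p_r)$, $r=1,2$, with
$$m_r\le m,\qquad c(v,v_r)\le9\delta p,\qquad p_1+p_2\le p. \tag{2.2}$$
A plan for $O$ consists of a split and a plan for each of $O_1,O_2$. Its path is the concatenation of their paths. The offer $O$ is certified if it has a *certificate*, that is, a flow of mass $m$ on plans for $O$ such that

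- **(C1)** the load at each facility $i$ is at most $\eta u_i$;
- **(C2)** all facilities with positive load are within distance $9\delta p$ of $v$;
- **(C3)** there are admissible prices $\pi_1,\pi_2$ with $\pi_1+\pi_2\le p$ such that every split of $O$ used by the flow has $p_1\le\pi_1$ and $p_2\le\pi_2$.

Our relaxation has a variable $z_Q$ for each plan $Q$ of a certified offer on the root interval. Writing $p(Q)$ for the price of that offer, it reads

$$(P)\qquad
\begin{aligned}
\text{minimize }\ &\sum_Q p(Q)z_Q\\
\text{subject to }\ &\sum_{Q\ni j}z_Q=1 &&\text{for each } j\in D,\\
&\sum_{Q\ni i}z_Q\le u_i &&\text{for each facility } i,\\
&z\ge0 .
\end{aligned}$$

Let $C_{LP}$ be its optimum value.

**Lemma 1.** *In polynomial time one can find all certified offers, a certificate for each, and an optimal solution of $(P)$. Each of these flows uses polynomially many plans.*

*Proof.* Describe a flow by one variable for each split and one for each single-level offer. For each offer below the top, require that the mass of the splits containing it equals the mass of its own splits, or its own variable if it has a single level. Loads are linear in these variables.

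Every flow satisfies these equations. Conversely, a nonnegative solution decomposes into plans: follow positive variables downwards from the top, subtract the smallest value met, and repeat. Each subtraction makes a variable zero.

Treat the intervals from the leaves upwards. Certifying an offer takes one linear program for each pair $(\pi_1,\pi_2)$, and $(P)$ is one further linear program. □

From now on each certified offer has one fixed certificate.

## 3 The Value of the Relaxation

Fix a proper solution with loads $n_i$, shipping cost $C^*$ and opening cost $F^*$. Extend it at no cost to the appended levels. We turn it into a solution of $(P)$ without changing its paths.

Let $\omega$ be the largest power of two not exceeding $1/(64h)$. Cut each unit of demand into *atoms* of mass $\omega$. The *$I$-path* of an atom $a$ is the part of its path on the levels of $I$. Let $x_I(a)$ be its first node and $\ell_I(a)$ its length. Let $F_l^*$ be the opening cost on level $l$, and let $C_I^*$ be the shipping cost on the edges between the two halves of $I$. For the moment we ignore the bound $p_{\max}$.

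**Lemma 2.** *There are offers $O_I(a)=(I,\,x_I(a),\,\eta s_I(a)/2,\,p_I(a))$, one for each interval $I$ and atom $a$, such that*

*(i) $\ell_I(a)\le\delta p_I(a)$;*

*(ii) the atoms whose $I$-path has a node within distance $\delta p_I(a)$ of $x_I(a)$ have mass at least $16h\,s_I(a)$;*

*(iii) $O_I(a)$ is certified, and the offers $O_J(a)$ with $J\subseteq I$ form a plan whose path is the $I$-path of $a$;*

*(iv) the sums $p_I=\omega\sum_a p_I(a)$ satisfy*
$$p_{\{l\}}\le(1+\delta)\Big(n+\frac{64hF_l^*}{\eta}\Big),\qquad
p_I\le\frac{1+\delta}{1-1/(2h)}\Big(p_{I_1}+p_{I_2}+\frac{C_I^*}{\delta}\Big).$$

*Proof.* Let $I=\{l\}$ and $i=x_I(a)$. Take the largest power of two $s$ with $16hs\le n_i$, so that $s>n_i/(32h)$. Take the least admissible price that is at least $2f_i/(\eta s)$. Then (2.1) and (i)–(iv) hold.

Now let $I$ have halves $I_1,I_2$, and write $x(a)=x_I(a)$. Let $e(a)$ be the length of the edge on which $a$ passes from $I_1$ to $I_2$. Put
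$$\sigma(a)=\max\{s_{I_1}(a),s_{I_2}(a)\},\qquad q(a)=p_{I_1}(a)+p_{I_2}(a)+e(a)/\delta .$$
Then $\ell_I(a)\le\delta q(a)$. Let $W(a)$ be the set of atoms whose $I$-path has a node within $\delta q(a)$ of $x(a)$. By (i) and (ii) for the halves, $W(a)$ has mass at least $16h\sigma(a)$. Moreover,
$$c(x(a),x(w))\le\delta q(a)+\delta q(w)\qquad\text{for } w\in W(a). \tag{3.1}$$

*Choice of sizes and prices.* Treat the atoms in order of decreasing $\sigma$. Let $\lambda(a)$ be the least number $\lambda\ge q(a)$ for which one of the following holds.

- **(A)** The atoms $b$ with $\sigma(b)\le\sigma(a)$, $q(b)\le\lambda$ and $c(x(a),x(b))\le8\delta\lambda$ have mass at least $\sigma(a)$.
- **(B)** Some $w\in W(a)$ has $\sigma(w)>\sigma(a)$ and $q(a)+2\lambda(w)\le\lambda$.

Such a number exists: if $W(a)$ contains no atom with larger $\sigma$, then (A) holds for large $\lambda$. If (A) holds at $\lambda(a)$, put $s_I(a)=\sigma(a)$. Otherwise put $s_I(a)=s_I(w)$, with $w$ from (B). In both cases $s_I(a)\ge\sigma(a)$. Let $p_I(a)$ be $\lambda(a)$ rounded up to an admissible price.

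Claim (i) is clear. Claim (ii) holds even with radius $\delta\lambda(a)$. In case (A) use $W(a)$. In case (B) use the same statement for $w$ together with (3.1).

*Certificates.* We claim that there is a set $Y(a)$ of atoms, of mass exactly $s_I(a)$, such that every $b\in Y(a)$ has $\sigma(b)\le s_I(a)$, has $q(b)\le\lambda(a)$, and has its whole $I$-path within $9\delta\lambda(a)$ of $x(a)$. In case (A), choose it among the atoms counted there. In case (B), take $Y(w)$, whose paths are within $\delta q(a)+10\delta\lambda(w)\le9\delta\lambda(a)$ of $x(a)$. The number of atoms in $Y(a)$ is even.

For $r=1,2$, let $\pi_r$ be the least price such that at least half of $Y(a)$ has $p_{I_r}(b)\le\pi_r$. More than half of $Y(a)$ then has $p_{I_r}(b)\ge\pi_r$. Some atom $b$ satisfies the latter inequality for both $r$, so $\pi_1+\pi_2\le q(b)\le p_I(a)$.

For each $r$ select half of $Y(a)$ with $p_{I_r}(b)\le\pi_r$, and pair off the two selections. Each pair gives a plan for $O_I(a)$, made of the $I_1$-plan of its first atom and the $I_2$-plan of its second. Give each such plan mass $\eta\omega$. This flow has mass $\eta s_I(a)/2$ and loads at most $\eta n_i\le\eta u_i$, so it is a certificate. The offers $O_{I_1}(a),O_{I_2}(a)$ also satisfy (2.2). This proves (iii).

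*The increase in price.* Call $a$ *raised* if $\lambda(a)>q(a)$. For a raised atom, minimality of $\lambda(a)$ implies that
$$M(a)=\{b:\ \sigma(b)\le\sigma(a),\ q(b)<\lambda(a),\ c(x(a),x(b))<8\delta\lambda(a)\}$$
has mass less than $\sigma(a)$. Say that raised atoms $a,b$ *conflict* if $c(x(a),x(b))<2\delta(\lambda(a)+\lambda(b))$.

The raised atoms $b$ that conflict with $a$ and have $\sigma(b)\le\sigma(a)$, including $a$ itself, have mass less than $3\sigma(a)$. Indeed, those with $\lambda(b)\le\lambda(a)$ lie in $M(a)$. Among the others, fix a value $\sigma(b)=s$ and let $b^*$ have the largest $\lambda$. All of them lie in $M(b^*)$, so their mass is less than $s$. The powers of two $s\le\sigma(a)$ sum to at most $2\sigma(a)$.

Now treat the raised atoms in order of increasing $\sigma$. Let $a$ *pick* $4h$ atoms of $W(a)\setminus M(a)$ that no earlier conflicting atom has picked. This is possible because $4h\cdot3\sigma(a)+\sigma(a)\le16h\sigma(a)$. We show that, for every atom $w$,
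$$\sum_{a\text{ picks }w}(\lambda(a)-q(a))\le2\lambda(w). \tag{3.2}$$

Suppose that only one atom $a$ picks $w$. If $\sigma(w)>\sigma(a)$, then (3.2) follows from (B). Otherwise (3.1) and $w\notin M(a)$ give $\lambda(a)\le q(w)\le\lambda(w)$.

Suppose that several atoms pick $w$. For each such $a$, choose a node of the $I$-path of $w$ within $\delta\lambda(a)$ of $x(a)$. No two of these atoms conflict, so the nodes chosen for $a$ and $b$ are at least $\delta(\lambda(a)+\lambda(b))$ apart. Ordering the nodes along the path gives $\delta\sum_a\lambda(a)\le\ell_I(w)\le\delta\lambda(w)$. Again (3.2) holds.

Summing (3.2) over $w$ gives $4h\sum_a(\lambda(a)-q(a))\le2\sum_a\lambda(a)$, which implies (iv). □

We have $(1+\delta)^{h+1}(1-1/(2h))^{-h}\le3$ and $n2^h\le2nk\le2C^*$. The plans of the atoms on the root interval therefore show that
$$C_{LP}\le306h\,C^*+192h\,F^*/\eta. \tag{3.3}$$
The right-hand side also bounds every $p_I$. Since $\omega>1/(128h)$, no price used exceeds $p_{\max}$.

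## 4 The Rounding Algorithm

We round the solution of $(P)$ from the root interval downwards. On each interval, flow that is spread too thinly is collected into *convoys*, which travel along certificates. The remaining flow keeps its plans. We first describe this step for one interval $I$.

The input is a finite set of *parcels*. A parcel $a$ has

- a mass $\mu(a)>0$ and a plan for a certified offer $(I,v(a),m(a),p(a))$;
- a *position* $x(a)$, a *reach* $\rho(a)\ge c(x(a),v(a))$, and an *allowance* $\pi(a)\ge p(a)$;
- a set $B(a)$ of parcels, its *backers*, whose positions are within $\rho(a)$ of $x(a)$.

The *key* of $a$ is $\kappa(a)=\pi(a)+2\rho(a)$. A parcel $b$ is *linked* to $a$ if $b=a$, or $b\in B(a)$, or $B(a)\cap B(b)\neq\emptyset$. In that case $c(x(a),x(b))\le\rho(a)+\rho(b)$.

A *block* is a set $S$ of parcels with equal keys such that $B(a)=S$ and $m(a)\le\mu(S)$ for all $a\in S$, and no parcel outside $S$ has a backer in $S$. For $0<\gamma\le1/2$, the input is *$\gamma$-supported* if every parcel $a$ either satisfies
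$$\mu(B(a))\ge(1+1/\gamma)\,m(a) \tag{4.1}$$
or lies in a block $S$ with $\mu(S)<3m(a)$. When $\gamma=1/2$, every member of a block meets this requirement.

A convoy consists of a certified offer on $I$ and a mass. It is *full* if its mass is at least three times its size. Two offers are *adjacent* if some facility has positive load in both certificates, and we use the same word for parcels and convoys with these offers. A parcel $a$ is *sparse* if the existing convoys adjacent to it have total size less than $m(a)$. Initially there are no convoys and all mass is *waiting*.

> UNTIL no mass is waiting DO
>
> - Choose a parcel $a$ with waiting mass and least key. Break ties in favour of sparse parcels, then of larger size.
> - IF $a$ is not sparse, move its waiting mass into adjacent convoys, filling each only up to three times its size. *Keep* what does not fit on the plan of $a$.
> - ELSE IF the parcels linked to $a$ have waiting mass $z\ge m(a)$, create a convoy with the offer of $a$ and move $\min\{z,3m(a)\}$ of that mass into it.
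> - ELSE *set aside* the waiting mass of $a$.

Each turn finishes a parcel or creates a convoy, and no offer gets two convoys. The loop cuts the parcels into *fragments*, each of which stopped waiting in one turn and has one fate. We then dispose of the fragments set aside.

> FOR the fragments set aside, in reverse order, DO
>
> - Pass the whole mass of the fragment, including what it has received, to fragments of its backers that stopped waiting in earlier turns. Each fragment may receive in total at most $2\gamma$ times its original mass.

Mass received by a fragment that was kept or moved into a convoy shares the fate of that fragment. The output consists of the convoys and the kept parcels, each placed at the centre of its offer.

For a kept parcel $a$, let $g(a)$ be the least radius such that the full convoys with centres within $g(a)$ of $v(a)$ have total size at least $m(a)$. We use five totals:

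- $K=\sum\mu\kappa$ and $R=\sum\mu\rho$, over the input;
- $P$, the sum of mass times price over the output;
- $G=\sum\mu g$, over the kept parcels;
- $Z$, the least cost of transporting the mass from the input positions to the output centres.

**Lemma 3.** *On a $\gamma$-supported input the procedure can be completed, and*

*(i) a convoy of size $m$ has mass between $m$ and $6m$, and the earlier convoys adjacent to it have total size less than $m$;*

*(ii) every kept parcel $a$ is adjacent to full convoys of total size at least $m(a)$;*

*(iii) at each facility, the load of the kept parcels is at most the input load plus $2\gamma$ times the load of those input parcels that are backers;*

*(iv) $P\le K$, $\ G\le18\delta K$, and $P+Z\le(1+18\delta)K+2R$.*

*Proof.* We first show that a parcel $a$ that is set aside satisfies (4.1). Otherwise $a$ lies in a block $S$ with $\mu(S)<3m(a)$. Consider the first turn that affects $S$. It belongs to some $b\in S$, since no member of $S$ is linked to a parcel outside $S$. Convoys are never removed, so $a$ was already sparse then. By the tie rule, $b$ was sparse and $m(b)\ge m(a)$. The parcels linked to $b$ are exactly those of $S$, and $m(b)\le\mu(S)<3m(b)$. So all of $S$ went into a new convoy, a contradiction.

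When $a$ was set aside, the waiting mass linked to it was less than $m(a)$. By (4.1), more than $m(a)/\gamma$ of its backers' mass had already stopped waiting. These fragments can receive more than $2m(a)$. Up to and including the treatment of $a$ in the second loop, they receive mass only from $a$ and from parcels set aside later that share a backer with $a$. All these senders were waiting and linked to $a$ when $a$ was set aside. Each passes on at most $1+2\gamma\le2$ times its original mass, so together they pass less than $2m(a)$. Hence the second loop succeeds.

Claims (i)–(iii) now follow directly from the rules.

For (iv), give each fragment $b$ the *stamp* $\tau(b)$, the key of the parcel chosen in the turn in which $b$ stopped waiting. Stamps do not decrease with time, and $\tau(b)\le\kappa(b)$. Every convoy existing at the end of that turn has price at most $\tau(b)$.

Suppose that $b$ was not set aside, and that it ends at an offer with centre $v'$ and price $p'$. Then $p'\le\tau(b)$, and we claim that
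$$p'+c(x(b),v')\le(1+18\delta)\tau(b)+\rho(b). \tag{4.2}$$
This is clear if $b$ is kept. If $b$ joins an adjacent convoy, then (C2) gives $c(v(b),v')\le9\delta(p(b)+p')\le18\delta\tau(b)$. If $b$ joins a convoy in the turn in which $a$ creates it, then $c(x(b),v(a))\le\rho(b)+2\rho(a)$ and $p(a)+2\rho(a)\le\tau(b)$. This proves (4.2). The estimate for adjacent convoys also gives $g(b)\le18\delta\tau(b)$ when $b$ is kept.

Mass that starts in a fragment $a$ moves only to fragments with stamps at most $\kappa(a)$. Passing it on from a fragment $b$ moves it a distance of at most $\rho(b)$. Each fragment is visited by at most twice its original mass. Summing the above estimates over all mass gives (iv). □

The convoys must now be routed. Many of their certificates may meet in one facility, so each convoy uses only half of its certificate.

**Lemma 4.** *The convoys can be routed on plans of their certificates with total load at most $24(h+1)\eta u_i$ at every facility $i$.*

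*Proof.* In order of creation, we select for each convoy $X$ a part $\varphi_X$ of its certificate, of mass $m(X)/2$. Call $i$ *blocked* if the parts selected earlier load it by more than $(2h+1)\eta u_i$. We show that $\varphi_X$ can avoid all blocked facilities.

Call an earlier convoy $Y$ *deep* if some facility is used by the certificates of $X$, of $Y$, and of $2h$ convoys created between them. A *chain of length $r$* is a sequence $X=X_0,X_1,\dots,X_r$ in which each convoy is earlier than, and adjacent to, its predecessor. By Lemma 3(i) and induction on $r$, the sum of $m(X_r)$ over all chains of length $r$ is at most $m(X)$. A deep convoy ends at least $\binom{2h}{h}\ge2^h$ chains of length $h+1$. Hence the deep convoys have total size at most $2^{-h}m(X)$.

Let $i$ be blocked and used by the certificate of $X$. The last $2h$ earlier convoys whose certificates use $i$ contribute at most $2h\eta u_i$ to its load. So deep convoys contribute more than $\eta u_i$, which is at least the load of the certificate of $X$ at $i$. Sum this over all such $i$. Since a path has at most $2^h$ nodes, the plans in the certificate of $X$ that meet a blocked facility have mass at most
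$$2^h\sum_{Y\text{ deep}}m(Y)/2\le m(X)/2 .$$
Thus $\varphi_X$ exists.

The selected parts have total load at most $(2h+2)\eta u_i$. Scaling each to the mass of its convoy multiplies it by at most 12. □

We can now state the whole algorithm.

> - Solve $(P)$ and turn its plans into parcels.
> - FOR the intervals, from the root downwards, DO: form the convoys, route them by Lemma 4, and hand the resulting flow to both halves.
> - Open the facilities of $F$ that are centres of convoys on single-level intervals.
> - Compute a minimum cost integral flow from $D$ through the open facilities, with capacity $\lceil(1+\varepsilon)u_i\rceil$ and an extra cost $f_i/u_i$ per unit at $i$.

It remains to specify the parcels.

*At the root*, each plan used by the solution of $(P)$ is a parcel. Its position is its node on level 0, and $\pi=\rho=p$. Its backers are the parcels whose positions have positive load in the certificate of its offer. By (2.2) the position is within $9h\delta p$ of the centre. By (C2) the backers are within $9\delta p$ of the centre. So the reach $p$ suffices. Demand points have capacity 1, so by (C1) the backers have mass at least $m/\eta\ge(1+1/(2\eta))m$. The input is therefore $2\eta$-supported.

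*Below the root*, consider the output of an interval $I$. Cut each convoy into parcels according to the plans on which it is routed, and put $g=0$ for these. Every output parcel, with offer $(I,v,m,p)$, gives each half $I_r$ a parcel of the same mass. The new parcel has the corresponding half of the plan, position $v$ and reach $g+9\delta p$. Its remaining data are as follows.

- If it comes from a convoy, its allowance is the price $\pi_r$ of (C3). Its backers are all parcels coming from the same convoy.
- If it comes from a kept parcel, its allowance is its own price. Its backers are the parcels coming from full convoys with centres within $g$ of $v$.

By (2.2) the new size is at most $m$. Parcels coming from kept parcels or full convoys therefore satisfy (4.1) with $\gamma=1/2$. The parcels coming from any other convoy form a block. So the input of each half is $\frac12$-supported.

The loads are easily bounded. Put $\Lambda=24(h+1)\eta$. Initially the load at $i$ is at most $u_i$. By Lemmas 3(iii) and 4, the root adds at most $(4\eta+\Lambda)u_i$. Below the root all backers come from convoys of the parent interval, so each depth adds at most $2\Lambda u_i$. The final load is at most
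$$\big(1+4\eta+(2h+1)\Lambda\big)u_i\le(1+148h^2\eta)\,u_i\le(1+\varepsilon)u_i. \tag{4.3}$$

To bound the cost, let $K_t,R_t,P_t,G_t,Z_t$ be the totals over all intervals of depth $t$. We have $K_0=3C_{LP}$ and $R_0=C_{LP}$. The two allowances derived from a parcel sum to at most its price. Hence, by Lemma 3(iv),
$$R_{t+1}=2(G_t+9\delta P_t)\le54\delta K_t,\qquad K_{t+1}\le P_t+2R_{t+1}\le(1+108\delta)K_t .$$
It follows that $K_t\le3K_0$ for all $t$ and that $\sum_tR_t\le2K_0$. Add the inequalities $P_t+Z_t\le(1+18\delta)K_t+2R_t$, and use $P_t\ge K_{t+1}-2R_{t+1}$ for $t<h$. The sum telescopes to
$$P_h+\sum_tZ_t\le K_0+18\delta\sum_tK_t+4\sum_tR_t\le33\,C_{LP}. \tag{4.4}$$

On a single level, adjacent offers have the same centre. By Lemma 3(ii), all mass on levels $1,\dots,k$ therefore ends at open facilities. A convoy has mass at least its size, so by (2.1) the first copies of the open facilities cost at most $P_h$. Also by (2.1), every certified single-level offer at $i$ has price at least $f_i/u_i$. So the extra costs on the final loads total at most $P_h$.

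Transport the mass from $D$ to the output centres of the root, and then along a depth-first traversal of the tree of intervals. The traversal visits the levels in order and uses each tree edge at most twice. By the triangle inequality it yields a fractional flow through levels $1,\dots,k$ with shipping cost at most $2\sum_tZ_t$, and this flow obeys (4.3).

The integral flow computed in the last step thus costs at most $2\sum_tZ_t+P_h$. If it loads $i$ with $n_i$ units, then $f_i\lceil n_i/u_i\rceil\le f_i+f_in_i/u_i$. By (4.4), the solution costs at most $66\,C_{LP}$, with all copies paid.

Finally, consider the running time. Every plan that occurs is part of one of the polynomially many plans of Lemma 1. We merge kept parcels with equal plans, and each offer has at most one convoy, so the number of parcels stays polynomial. Masses are only added, subtracted, compared, and multiplied by $2\gamma$ or by the proportions in some $\varphi_X$. Each depth therefore multiplies their common denominator by a fixed integer of polynomial length.

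Together with (3.3), this establishes

**Theorem 1.** *Let $h=\lceil\log_2(k+1)\rceil$ and let $0<\varepsilon\le h^2$ be rational. On every instance that has a proper solution, the algorithm finds in deterministic polynomial time a solution with loads at most $\lceil(1+\varepsilon)u_i\rceil$. For every proper solution with shipping cost $C^*$ and opening cost $F^*$, its cost is*
$$O\big(hC^*+h^3F^*/\varepsilon\big).$$
*In particular, the ratio to the best proper solution is $O(h)$ with $h^2+1$ copies of each facility, and $O(h^3)$ with two copies.*

## 5 A Matching Lower Bound

A *label cover* instance consists of a bipartite graph $(A,B,E)$ without isolated vertices, a set of labels, and a map $\phi_e$ from labels to labels for each edge. A labelling satisfies $e=ab$ if $\phi_e$ maps the label of $a$ to the label of $b$. We use the following consequence of the PCP theorem and parallel repetition [ALMSS98, R98]. There is a constant $c_0>0$ such that, for every $r\ge1$, a 3SAT formula of size $M$ can be transformed in time $M^{O(r)}$ into a label cover instance with these properties:

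- if the formula is satisfiable, some labelling satisfies all edges;
- otherwise, no labelling satisfies more than a fraction $\theta=2^{-c_0r}$ of them.

Let $d=\lfloor\log_6k\rfloor\ge3$, and let $\beta\ge1$ be the permitted number of copies. Choose $r$ so that $\theta\le1/(1024\beta^3d^3)$.

We define graphs called *lanes*, each with a start $s$, an end $t$, an *order* and a *width*. A lane of order 0 is a single edge. To build a lane of order $j\ge1$ and width $w$, take the vertices $s$ and $t$, a *gate* $g$, the vertices of $A\cup B$, and all pairs of such a vertex with a label. Join them by lanes of order $j-1$, disjoint apart from their endpoints, as follows.

| From | To | Width |
|---|---|---|
| $s$ | $g$ | $w$ |
| $g$ | $a\in A$ | $w\deg(a)/\lvert E\rvert$ |
| $a$ | $(a,\alpha)$ | $w\deg(a)/\lvert E\rvert$ |
| $(a,\alpha)$ | $(b,\phi_e(\alpha))$, for each edge $e=ab$ | $w/\lvert E\rvert$ |
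| $(b,\alpha)$ | $b\in B$ | $w\deg(b)/\lvert E\rvert$ |
| $b$ | $t$ | $w\deg(b)/\lvert E\rvert$ |

A lane of order $j$ is a layered graph of length $6^j$.

Take a lane of order $d$ and width $n=|E|^d$, and attach a path to its end to make the length $k$. Place $n$ demand points at its start. The other vertices are the facilities, and the layers are the levels. The metric is $d$ times the distance in the undirected graph. The gate of a lane of order $j$ and width $w$ has capacity $w$ and opening cost $6^jw$. All other facilities have capacity $n$ and cost 0. All these numbers are integers, and for fixed $k$ and $\beta$ the construction is polynomial.

Suppose that a labelling satisfies all edges. In a lane that receives exactly its width $w$, send $w/|E|$ units for each edge $ab$ through $g$, $a$, the two chosen pairs, and $b$. Every smaller lane that is used again receives exactly its width, so the solution is proper. Shipping costs $ndk$, and the gates of each order cost $n6^d$. The total is at most
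$$7nd\,6^d. \tag{5.1}$$

For the other case, call the move of a path between consecutive levels a *step*. It is *$j$-long* if its length is at least $d6^j$. A *$j$-window* is the range of levels between two consecutive multiples of $6^j$ in $[0,6^d]$, endpoints included.

**Lemma 5.** *Let $j\ge1$. If a path has no $j$-long step in a $j$-window, then its first and last nodes in the window are the start and end of one lane of order $j$.*

*Proof.* Put $L=6^j$ and let $x_0,\dots,x_L$ be the nodes of the path in the window. Call the endpoints of lanes of order $j$ *junctions*. Distinct junctions are at least $L$ edges apart.

Let $i<L/2$. A shortest route from $x_i$ to $x_{i+1}$ has fewer than $L$ edges. It therefore contains at most one junction and cannot reach the last level of the window. Hence $x_i$ and $x_{i+1}$ lie in lanes of order $j$ with a common start. It follows that the lane containing $x_{L/2}$ starts at $x_0$. By symmetry it ends at $x_L$. □

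Suppose now that no labelling satisfies more than $\theta|E|$ edges, and fix a solution with $n_i\le\beta u_i$ for all $i$. Call a gate $i$ *light* if $n_i<u_i/d$.

**Lemma 6.** *Let $1\le j\le d-2$. In every $(j+2)$-window, at least $n/2$ paths make a $j$-long step or visit a light gate of a lane of order $j+1$ or $j+2$.*

*Proof.* Call a path *smooth* if it has no $j$-long step in the window. By Lemma 5, its nodes on levels divisible by $6^j$ follow consecutive lanes of order $j$. So it is associated with one lane of order $j+2$ and with six consecutive lanes of order $j+1$ inside it, and it visits the gates of all seven.

Call a lane of order $j+1$ from the third or fifth row of the table a *label lane*. Call it *popular* if the number of smooth paths using it is at least $1/(16d)$ times its width. If a label lane is unpopular and its gate is not light, then smooth paths make up less than $1/16$ of the load of that gate. The gates of label lanes lie on two levels of the window. So at most $n/8$ smooth paths use such a lane.

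Fix a lane of order $j+2$ and width $w$. For each vertex of $A\cup B$, list the labels whose lanes are popular. The smooth paths through the label lanes of $a$ all visit the gate of the lane from $g$ to $a$, which has the same width. So the list of $a$ has at most $T=16\beta d$ labels. The lane from $b$ to $t$ gives the same bound for $b$.

Choose a label uniformly at random from each nonempty list. Each pair $(e,\alpha)$, with $e=ab$, $\alpha$ listed for $a$ and $\phi_e(\alpha)$ listed for $b$, is realised with probability at least $T^{-2}$. For a fixed edge these events are disjoint. Hence there are at most $T^2\theta|E|$ such pairs. The gate of the lane of each pair carries at most $\beta w/|E|$ paths. So at most $\beta T^2\theta w$ smooth paths of the fixed lane use two popular label lanes.

The lanes of order $j+2$ in the window whose gates are not light have total width at most $dn$. Consequently, the number of smooth paths that avoid all light gates of orders $j+1$ and $j+2$ is at most
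$$n/8+\beta T^2\theta dn\le n/8+n/4<n/2. \qquad\square$$

Share the opening cost of each gate equally among its paths. At a light gate of order $j$ the share exceeds $d6^j$. For each $j$, window and path counted in Lemma 6, charge $d6^j/2$ to the long step or to the share at the light gate. A step or share is charged at most once for each $j$, and its charges form a geometric series that does not exceed its value. The cost of the solution is therefore at least
$$\sum_{j=1}^{d-2}6^{d-j-2}\cdot\frac n2\cdot\frac{d6^j}{2}=\frac{d-2}{144}\,nd\,6^d .$$
Comparison with (5.1) yields

**Theorem 2.** *Fix $k\ge216$ and $\beta\ge1$. Unless P = NP, no polynomial algorithm that opens at most $\beta$ copies of each facility has a ratio smaller than $(\lfloor\log_6k\rfloor-2)/1008$ to the best proper solution.*

*Remark 2.* Taking $r$ to be a large power of $\log M$ gives the same bound, for fixed $k$, with $\beta=2^{(\log|V|)^{1-\xi}}$ copies for any fixed $\xi>0$, unless NP has quasi-polynomial time algorithms.

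Combining the two theorems gives

**Corollary 1.** *Assume P ≠ NP, and let $\beta\ge\lceil\log_2(k+1)\rceil^2+1$ depend only on $k$. With $\beta$ copies of each facility, the best ratio to the proper optimum attainable in polynomial time is $\Theta(\log k)$ as $k\to\infty$.*
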